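# How Much Curvature Can Untuned AdaGrad Absorb? Exact Thresholds for Flexible and Delayed Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

FlexAdaGrad-Norm divides its learning rate by $(b+\sum_i\|g_i\|^\gamma)^{1/2+\epsilon}$, where the sum either omits the current gradient (Type I) or includes it (Type II). We determine what these choices control when gradients are unbounded. Let $\theta=\gamma(\frac12+\epsilon)$, and consider non-convex objectives with $\|\nabla^2f\|\le M(1+\|\nabla f\|)^\rho$, where $0\le\rho\le1$. Type II is guaranteed to approach stationarity almost surely, without tuning, **if and only if** $\rho<\theta$. Type I has the same threshold for $\theta\le\frac12$, and the smaller threshold $1-\frac1{4\theta}$ for $\theta>\frac12$. In particular, delayed AdaGrad handles $|x|^p$ exactly when $p<5$. We also find the threshold for every longer delay, the exact overshoot exponent on convex problems, and the critical depth for networks with weight decay.

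## 1 Introduction

A main attraction of AdaGrad (Duchi et al., 2011) is that it corrects a poor learning rate. Steps that are too long produce large gradients, and these shorten the later steps. For globally smooth objectives, AdaGrad-Norm is known to converge with every learning rate (Ward et al., 2019; Wang et al., 2023).

When curvature grows with the gradient, the correction may come too late. Each overshoot reaches a steeper region, and the accumulator has to grow fast enough to catch up. This paper determines exactly when it does.

### 1.1 Motivation

#### 1.1.1 Flexibility and delay

Anonymous (n.d.) introduced a flexibility parameter $\gamma$ into the AdaGrad accumulator. We write that method with a delay $k\in\{0,1,2,\dots\}$:

$$
x_{t+1}=x_t-\eta_tg_t,\qquad \eta_t=\frac{a}{S_{t-k}^{1/2+\epsilon}},\qquad S_t=b+\sum_{i=1}^t\|g_i\|^\gamma. \tag{FlexAdaGrad-Norm}
$$

Here $a,b>0$, $\gamma\in(0,2]$, $\epsilon\in[0,\frac12]$, and $S_t=b$ for $t\le0$. Type II is $k=0$. Type I is $k=1$, which Li & Orabona (2019) proposed to keep the update direction unbiased. The classical exponents are $\gamma=2$ and $\epsilon=0$.

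#### 1.1.2 What bounded gradients hide

Anonymous (n.d.) assumes $\|g_t\|\le Q$ and takes $b$ large in terms of $Q$. Consecutive stepsizes then differ by a factor of at most $\sqrt2$, and the non-convex rate depends on neither $\gamma$ nor the type. Two issues remain.

- **Issue 1:** The experiments in that paper favor small $\gamma$, but a small $\gamma$ reacts weakly to large gradients. The cost of this choice is unknown.
- **Issue 2:** A delay of one step is harmless when stepsizes change slowly. Its effect during an overshoot, and its interaction with $\gamma$, are unknown.

Both lead to one **question:**

*For a given flexibility parameter and delay, how fast may the curvature grow before almost sure convergence without tuning is lost?*

### 1.2 Our Contributions

The answer depends on $\gamma$ and $\epsilon$ only through $\theta=\gamma(\frac12+\epsilon)$. Define

$$
\rho^*=\begin{cases}\theta,& k=0\ \text{ or }\ (k+1)\theta\le1,\\[2pt] 1-\dfrac{k}{k+1}\big((k+1)\theta\big)^{-1/k},&\text{otherwise.}\end{cases} \tag{1}
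$$

**Theorem 1.1 (Informal).** *Fix $\rho\in[0,1]$, and consider objectives that are bounded below and satisfy $\|\nabla^2f\|\le M(1+\|\nabla f\|)^\rho$ for some $M$.*

- *If $\rho<\rho^*$, then for all $a,b,x_1$, almost surely $\min_{i\le t}\|\nabla f(x_i)\|^2\le t^{-1/2+\epsilon+o(1)}$. For $\epsilon>0$, also $\nabla f(x_t)\to0$ almost surely.*
- *If $\rho\ge\rho^*$, then for all $a,b$ the method can diverge, even with exact gradients.*

Our contributions are as follows.

(1) We prove this dichotomy under a noise condition that allows any i.i.d. additive noise of finite variance (Theorems 3.2 and 3.3).

(2) Below the threshold, we compute the exact exponent of the overshoot caused by a large learning rate on convex problems (Theorem 3.5). On $x^4/4$ with the classical exponents, the gradient peaks at order $a^3$ for Type II and at order $a^{84}$ for Type I.

(3) We show that the same threshold decides whether network training with weight decay stays bounded (Theorem 3.6 and Corollary 3.7). For classical Type I, the largest safe depth is two with the squared loss and four with the logistic loss.

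| Work | Stepsize | Exponents | Setting | Conclusion |
|---|---|---|---|---|
| Anonymous (n.d.) | I, II | $\gamma\le2$, $\epsilon>0$ | $\rho=0$, bounded $g_t$ | converges for large $b$ |
| Wang et al. (2023) | II | classical | $\rho=1$ | converges for small $a$ |
| Crawshaw & Liu (2025) | I | classical | $\rho=1$ | can diverge for large $a$ |
| Besançon & Le (2026) | II | classical | $\rho=1$, convex, no noise | converges for all $a,b$ |
| **This paper** | any delay | $\gamma\le2$, $\epsilon\ge0$ | $0\le\rho\le1$ | converges for all $a,b$ iff $\rho<\rho^*$ |

Table 1: Curvature growth and tuning for AdaGrad with scalar stepsizes.

### 1.3 Related Works

**Almost sure convergence.** Li & Orabona (2019) treat Type I with $\gamma=2$, $\epsilon>0$ and bounded gradients. Anonymous (n.d.) considers general $\gamma$ and both types. Once the method has been stabilized, our proof uses the standard tools of this literature. These are the theorem of Robbins & Siegmund (1971), an excursion argument as in Bertsekas & Tsitsiklis (2000), and a predictable surrogate stepsize as in Ward et al. (2019) and Wang et al. (2023).

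**Generalized smoothness.** The case $\rho=1$ is the $(L_0,L_1)$-smoothness of Zhang et al. (2020). Intermediate exponents were studied by Chen et al. (2023) and Li et al. (2023).

**AdaGrad.** For $\rho=1$, Faw et al. (2023) and Wang et al. (2023) prove convergence of classical Type II when $a\lesssim1/L_1$. The latter also give a divergent example for AdaGrad with a large learning rate. Besançon & Le (2026) remove the restriction on $a$ for convex deterministic problems. They also exploit the fact that for many objectives $L_1$ can be made small at the expense of $L_0$. Combined with Wang et al. (2023), that fact already covers classical Type II for $\rho<1$, in probability.

The closest negative result is due to Crawshaw & Liu (2025). For $\rho=1$ and $a\ge1/L_1$, they make classical Type I diverge by constructing gradients that outgrow the delayed accumulator. We show that this failure begins exactly at $\rho=\frac34$, and that it occurs on a single convex function for every $a$. We know of no earlier threshold in terms of $\gamma$ or the delay.

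**Delay difference equations.** Our key estimate adapts a classical principle: a linear delay inequality has no eventually positive solution when its characteristic equation has no positive root (Erbe & Zhang, 1989; Győri & Ladas, 1991). We prove the quantitative version that we need.

## 2 Preliminary

**Notation.** We write $\alpha=\frac12+\epsilon$, so that $\theta=\alpha\gamma$. We put $h(x)=1+\|\nabla f(x)\|$ and $h_t=h(x_t)$. For $\rho<1$ we put $m=1/(1-\rho)$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on everything that precedes the draw of $g_t$.

### 2.1 Problem set up

We minimize $f:\mathbb R^d\to\mathbb R$ under two assumptions.

**Assumption 2.1.** *The function $f$ is $C^2$, and $f^*=\inf f>-\infty$. For some $M>0$ and $\rho\in[0,1]$,*
$$\|\nabla^2f(x)\|\le Mh(x)^\rho\qquad\text{for all }x.$$

The model example is $f(x)=c|x|^{m+1}/(m+1)$, for which $f''=mc^{1/m}|f'|^\rho$.

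**Assumption 2.2.** *We have $\mathbb E_tg_t=\nabla f(x_t)$. For some $K\ge1$,*
$$V_t:=\mathbb E_t\|g_t\|^2\le K\,\mathbb E_t\big[\min\{\|g_t\|,h_t\}^2\big].$$

**Remark 2.3.** Assumption 2.2 holds whenever $\|g_t\|\le Qh_t$. This covers exact gradients, bounded stochastic gradients, and noise bounded by an affine function of $\|\nabla f(x_t)\|$.

It also holds for i.i.d. centered additive noise $\zeta$ with $0<\mathbb E\|\zeta\|^2<\infty$. Indeed, $V_t\le(1+\mathbb E\|\zeta\|^2)h_t^2$, while the function
$$v\mapsto\mathbb E\big[\min\{1,\|v+\zeta\|/(1+\|v\|)\}^2\big]$$
is continuous, is positive, and tends to $1$ at infinity.

The assumption implies the affine variance bound $V_t\le Kh_t^2$. It also prevents the second moment from being carried almost entirely by rare outliers.

**Lemma 2.4 (Robbins & Siegmund, 1971).** *Let $X_t,Y_t,R_t\ge0$ be known before $g_t$ is drawn, and suppose $\mathbb E_tY_{t+1}\le Y_t-X_t+R_t$. Then, almost surely on $\{\sum R_t<\infty\}$, the sequence $Y_t$ has a finite limit and $\sum X_t<\infty$.*

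We use two related standard facts. A nonnegative adapted series converges almost surely where its conditional means are summable. A martingale converges almost surely where its conditional variances are summable.

## 3 Main results

Section 3.1 presents the deterministic estimate behind all our upper bounds. Section 3.2 establishes the threshold, and Sections 3.3 and 3.4 give two further applications. The proofs are in Appendix B.

### 3.1 Termination of Overshoot Cascades

To see where (1) comes from, suppose that gradients grow like $\|x\|^m$ and that every step overshoots. Then $\|x_{t+1}\|\approx\|g_t\|/\|g_{t-k}\|^\theta$, so $w_t=\log\|g_t\|$ roughly follows $w_{t+1}=m(w_t-\theta w_{t-k})$. This recursion has the solution $w_t=z^{-t}$ exactly when $z$ is a root of

$$\chi(z)=1-\rho-z+\theta z^{k+1}.$$

Minimizing $\chi$ shows that, for $\rho\in[0,1]$,

$$\rho<\rho^*\iff\chi>0\text{ on }(0,1]. \tag{2}$$

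We always have $\rho^*\le\theta$, and $\rho^*<1$ when $k\ge1$.

The next proposition makes this picture rigorous and allows cascades to be interrupted. For $\rho<1$, set $U_j=0$ for $j<0$ and $U_0=1$, and define

$$U_j=m(U_{j-1}-\theta U_{j-1-k})\ \ (j\ge1),\qquad N=\inf\{j\ge1:U_j\le0\},\qquad P=m\sum_{0\le j<N}U_j. \tag{3}$$

**Proposition 3.1.** *Let $\rho<\min\{1,\rho^*\}$. Then $P<\infty$. Let $L\ge0$, and let $(w_t)_{t\in\mathbb Z}$ be nonnegative and nondecreasing. Say that $s$ **explains** $t$ if*
$$s<t\quad\text{and}\quad w_t\le m(L+w_s-\theta w_{s-k}).$$

*(i) If every integer is explained by some integer, then $w_t\le PL$ for all $t$.*

*(ii) There is an integer $n=n(\rho,\theta,k)$ such that $w_{t_0}\le2PL$ whenever $t_{j+1}$ explains $t_j$ for $0\le j<n$.*

### 3.2 The Exact Threshold for (FlexAdaGrad-Norm)

**Theorem 3.2 (convergence below the threshold).** *Under Assumptions 2.1 and 2.2, let $\rho<\rho^*$. For all $a,b>0$ and all $x_1$, the following hold almost surely.*

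*(i) If $\epsilon<\frac12$, then for every $\epsilon'>\epsilon$,*
$$\min_{i\le t}\|\nabla f(x_i)\|^2\le\frac1t\sum_{i=1}^t\|\nabla f(x_i)\|^2=o\big(t^{-1/2+\epsilon'}\big).$$
*If moreover $\epsilon>0$ and $\|g_t\|\le Qh_t$ for all $t$, one may take $\epsilon'=\epsilon$.*

*(ii) If $\epsilon>0$, then $\nabla f(x_t)\to0$.*

**Theorem 3.3 (divergence at and above the threshold).** *Let $\rho^*\le\rho\le1$ and $a,b>0$.*

*(i) There are an objective satisfying Assumption 2.1 and an initial point for which $\|\nabla f(x_t)\|\to\infty$ with exact gradients.*

*(ii) Suppose also that $\rho<1$ and $\rho\ne\theta$, and let $f(x)=|x|^{m+1}/(m+1)$. With exact gradients, $|x_t|\to\infty$ whenever $|x_1|$ is large enough. With i.i.d. additive standard Gaussian noise, $|x_t|\to\infty$ with positive probability from every $x_1$.*

**Remark 3.4.** Three special cases address the issues of Section 1.1.

- Run classical Type I on $|x|^p/p$, $p\ge2$, with Gaussian noise. For $p<5$, Theorem 3.2 applies to every choice of $a,b,x_1$. For $p\ge5$, every choice diverges with positive probability.
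- Let $\epsilon=0$. For $\gamma\le1$, both types have threshold $\gamma/2$. For $\gamma>1$, Type II keeps this threshold and Type I has only $1-\frac1{2\gamma}$. The choice $\gamma=0.1$ tolerates only $\rho<0.05$.
- Type II with $\gamma=2$ and any $\epsilon>0$ needs no tuning on the whole $(L_0,L_1)$-smooth class. This fails for $\epsilon=0$, and it fails for Type I with all exponents.

### 3.3 The Exact Cost of a Large Learning Rate

Fix $b$ and let $\kappa\ge1$. Let $\operatorname{Peak}(\kappa)$ be the supremum of $\sup_t\|\nabla f(x_t)\|$ over all runs with exact gradients such that $f$ is convex, Assumption 2.1 holds, $aM\le\kappa$, and $\|\nabla f(x_1)\|\le1$.

**Theorem 3.5 (overshoot exponent).** *Let $\rho<\min\{1,\rho^*\}$, and let $P$ be given by (3). Then*
$$\operatorname{Peak}(\kappa)\le\big(6\kappa/\min\{1,b\}^\alpha\big)^P,\qquad\text{and}\qquad \operatorname{Peak}(\kappa)\ge\kappa^{P-o(1)}\ \text{ as }\kappa\to\infty.$$
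*If $N<\infty$, then $\operatorname{Peak}(\kappa)=\Theta(\kappa^P)$. The lower bounds are attained on $|x|^{m+1}/(m+1)$.*

For the classical exponents and $m=1,2,3$, Type II has $P=1,2,3$, whereas Type I has $P=2,10,84$. In the last case, $(U_0,\dots,U_5)=(1,3,6,9,9,0)$.

### 3.4 The Critical Depth of Networks

Network losses need not satisfy Assumption 2.1. The same threshold governs them through the following pathwise result, which uses neither assumption of Section 2.

**Theorem 3.6 (bounded iterates).** *Let $m\ge1$ satisfy $1-1/m<\rho^*$. Suppose that for all $t$,*
$$\|g_t\|\le Q(1+\|x_t\|)^m,\qquad\text{and}\qquad\langle g_t,x_t\rangle\ge1\ \text{ if }\|x_t\|\ge R_0.$$
*Then $\sup_t\|x_t\|$ is bounded by a constant that depends only on $m,Q,R_0,\|x_1\|$ and the parameters of the method.*

Consider scalar-output networks with $D\ge2$ layers, no biases, and linear, ReLU or leaky ReLU activations. Train them by backpropagation on finite data, with any sequence of minibatches and with weight decay $\frac\mu2\|x\|^2$, $\mu>0$.

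**Corollary 3.7.** *Put $m=2D-1$ for the squared loss and $m=D-1$ for the logistic loss. The iterates are bounded for all such problems and all $a,b,x_1$ if and only if $1-1/m<\rho^*$. For classical Type I, this means $D\le2$ for the squared loss and $D\le4$ for the logistic loss.*

## 4 Conclusion and Future direction

**Conclusion.** The product $\gamma(\frac12+\epsilon)$ measures how much curvature growth FlexAdaGrad-Norm can absorb without tuning. A delay of $k\ge1$ steps leaves the threshold unchanged until this product exceeds $1/(k+1)$, and lowers it afterwards. One polynomial, $\chi$, determines the threshold, the overshoot exponent and the critical depth.

**Future direction.** The rates in Theorem 3.2 are asymptotic, and Theorem 3.5 covers only convex problems without noise. Sharp finite-time bounds with noise remain open. We also leave open whether Assumption 2.2 can be weakened to affine variance, and what the thresholds are for coordinatewise stepsizes.

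## References

Anonymous. AdaGrad converges in a robust sense: Almost sure last-iterate rates under any stopping time. Manuscript under review, n.d.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 2000.

M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

Z. Chen, Y. Zhou, Y. Liang, and Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.

M. Crawshaw and M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. *ICLR*, 2025.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

L. H. Erbe and B. G. Zhang. Oscillation of discrete analogues of delay equations. *Differential and Integral Equations*, 1989.

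M. Faw, L. Rout, C. Caramanis, and S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. *COLT*, 2023.

I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

B. Wang, H. Zhang, Z. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

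J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## A Technical lemmas

Throughout the appendices, $C$ denotes a deterministic constant that is independent of $t$ and may change from line to line. Put

$$\bar k=\max\{k,1\},\qquad B_t=S_{t-\bar k}^{1/\gamma},\qquad\bar\eta_t=aB_t^{-\theta},\qquad Z_t=\|g_t\|/h_t.$$

Both $B_t$ and $\bar\eta_t$ are known before $g_t$ is drawn. We have $\eta_t\le\bar\eta_t$, with equality for $k\ge1$.

Let $\Gamma_t=\max\{1,\|g_1\|,\dots,\|g_t\|\}$, with $\Gamma_t=1$ for $t\le0$. With $b_0=\min\{1,b\}$,

$$S_t\ge b_0\Gamma_t^\gamma,\qquad\eta_t\le ab_0^{-\alpha}\,\Gamma_{t-k}^{-\theta}. \tag{4}$$

The first lemma collects standard consequences of generalized smoothness.

**Lemma A.1.** *Under Assumption 2.1, the following hold for all $x,y$.*

*(i) If $\rho<1$, then $h(y)^{1/m}\le h(x)^{1/m}+M\|y-x\|$.*

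*(ii) If $H\ge h(x)$, then $h(y)\le H\exp(MH^{\rho-1}\|y-x\|)$.*

*(iii) $\|\nabla f(x)\|^2\le2eMh(x)^\rho(f(x)-f^*)$.*

*Proof.* Along a unit-speed segment, $h$ is Lipschitz and $|h'|\le Mh^\rho$ almost everywhere. Integrating the derivatives of $h^{1-\rho}$ and of $\log\max\{h,H\}$ gives (i) and (ii).

For (iii), take $y=x-\nabla f(x)/(eMh(x)^\rho)$. By (ii), the Hessian has norm at most $eMh(x)^\rho$ on $[x,y]$. Hence $f^*\le f(y)\le f(x)-\|\nabla f(x)\|^2/(2eMh(x)^\rho)$. ∎

**Lemma A.2.** *Under Assumption 2.2, almost surely, for every $\beta>0$,*

$$\sum_tB_t^{-\beta}\,\frac{V_t}{h_t^2}\,\min\{1,h_t/B_t\}^\gamma<\infty. \tag{5}$$

*In particular, for all $\beta>0$ and $H\ge1$,*

$$\sum_tB_t^{-\gamma-\beta}\,V_t\,\mathbf 1\{h_t\le H\}<\infty. \tag{6}$$

*Proof.* Let $u_t=\min\{1,\|g_t\|/B_t\}^\gamma$. For $j\ge0$, consider the interval of indices $t\ge1$ with $2^jb\le B_t^\gamma<2^{j+1}b$.

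If both $t$ and $t+\bar k$ lie in this interval, then $S_t<2^{j+1}b$. So the $u_t$ with such indices sum to at most $2$. The interval contains at most $\bar k$ other indices. Therefore, on every trajectory,

$$\sum_tB_t^{-\beta}u_t\le(2+\bar k)\sum_{j\ge0}(2^jb)^{-\beta/\gamma}<\infty.$$

Since $\gamma\le2$, Assumption 2.2 gives $V_t/h_t^2\le K\,\mathbb E_t[\min\{1,Z_t\}^\gamma]$. Also $\min\{1,Z_t\}^\gamma\min\{1,h_t/B_t\}^\gamma\le u_t$. Thus the series (5) has finite expectation.

Finally, $h_t\ge1$ and $B_t^\gamma\ge b$ give $\min\{1,h_t/B_t\}^\gamma\ge b_0B_t^{-\gamma}$, which yields (6). ∎

Lemma A.2 takes the place of the generalized square summability in Proposition 3.1 of Anonymous (n.d.). We do not use that proposition, because it fails as stated: its series diverges for $\|g_t\|\equiv1$, $\gamma=1$, $\eta=\frac34$ and $\beta=\frac18$.

**Lemma A.3.** *Let $\rho^*\le\rho<1$, $c>0$ and $C_\gamma=1+(1-2^{-\gamma})^{-1}$. Suppose that $\rho\ne\theta$ or that $ac^{1/m}\ge3C_\gamma^\alpha$. Then there is $R\ge1$ such that the following holds for every $T$. If $\|g_1\|\ge R$ and $\|g_t\|\ge c\|x_t\|^m$ for $t\le T$, then*
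$$c\|x_{t+1}\|^m\ge2\|g_t\|\qquad\text{for }t\le T.$$

*Proof.* By (2) and $\chi(0)>0$, the polynomial $\chi$ has a root $z\in(0,1]$. It satisfies $1-\theta z^k=1/(mz)$.

The hypothesis lets us choose $r>0$ with $ac^{1/m}C_\gamma^{-\alpha}r^{\theta-\rho}\ge3$. Put $y_t=r\|g_t\|$. Choose $R$ so that $\|g_1\|\ge R$ implies $y_1\ge1$ and $y_1^{\gamma z^k}\ge br^\gamma$.

We prove the stronger bound $rc\|x_{t+1}\|^m\ge2y_t^{1/z}$ by induction on $t\le T$. If it holds before time $t$, then $y_{i+1}\ge2y_i^{1/z}$ for $i<t$. So the $y_i$ at least double at each step, and $y_{t-k}\le y_t^{z^k}$ when $t>k$. Summing a geometric series gives $r^\gamma S_{t-k}\le C_\gamma y_t^{\gamma z^k}$. This also holds for $t\le k$, by the choice of $R$.

Using $\|x_{t+1}\|\ge\eta_t\|g_t\|-\|x_t\|$, we obtain

$$(rc)^{1/m}\|x_{t+1}\|\ge ac^{1/m}C_\gamma^{-\alpha}r^{\theta-\rho}\,y_t^{1-\theta z^k}-y_t^{1/m}\ge3y_t^{1/(mz)}-y_t^{1/m}\ge2y_t^{1/(mz)}.$$

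Raising this to the power $m\ge1$ completes the induction. ∎

## B Proof of Section 3

### B.1 Proof of Section 3.1

*Proof of Proposition 3.1.* If $N<\infty$, then $P$ is a finite sum. Suppose $N=\infty$. Near zero, $\sum_jU_jz^j=1/(m\chi(z))$, and all coefficients are positive. By Pringsheim's theorem, a finite radius of convergence of such a series is a singular point, and hence a root of $\chi$. By (2) the radius exceeds $1$. So $P<\infty$ and $U_j\to0$.

Now take a finite $n$ with $1\le n\le N$, and a chain $t_0>\dots>t_n$ in which $t_{j+1}$ explains $t_j$. Extend it by $t_{n+i}=t_n-i$, and put $v_j=w_{t_j}$. Since $t_{j+1+k}\le t_{j+1}-k$ and $w$ is nondecreasing,

$$v_j-mv_{j+1}+m\theta v_{j+1+k}\le mL\qquad(0\le j<n).$$

Multiply by $U_j>0$ and sum over $j$. By (3), the coefficient of $v_l$ on the left is $1$ for $l=0$, zero for $0<l<n$, equal to $-U_n$ for $l=n$, and nonnegative for $l>n$. As $0\le v_n\le v_0$, we get

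$$v_0\le\max\{U_n,0\}\,v_0+PL.$$

For (ii), fix $n\le N$ with $U_n\le\frac12$. For (i), chains of every length start at every integer. Take $n=N$ if $N$ is finite, and let $n\to\infty$ otherwise. ∎

### B.2 Proof of Section 3.2

*Proof of Theorem 3.2.* On the event that $S_t$ is bounded, (5) and $V_t\ge\|\nabla f(x_t)\|^2$ give $\sum\|\nabla f(x_t)\|^2/h_t^2<\infty$. Then $\sum\|\nabla f(x_t)\|^2<\infty$, and all claims follow.

From now on, asymptotic statements hold almost surely on $\Omega_\infty=\{S_t\to\infty\}$. Fix $\delta>0$ with $3\delta<\theta-\rho$. Steps 1 and 2 show that the accumulator overtakes the gradient and stays ahead. Steps 3 to 5 deduce convergence.

**Step 1: $h_t\le\frac12B_t^{1+\delta}$ infinitely often.**

Call step $t$ *typical* if $h_t<2$ or $\frac18\le Z_t\le8K$. If $h_t\ge2$, then $\mathbb E_tZ_t\ge\frac12$ and $\mathbb E_tZ_t^2\le K$. Splitting the mean according to the size of $Z_t$ gives

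$$\tfrac12\le\tfrac18+\tfrac18+8K\,\mathbb P_t\big(\tfrac18\le Z_t\le8K\big).$$

So every step is typical with conditional probability at least $1/(32K)$. By the conditional Borel–Cantelli lemma, runs of typical steps of any fixed length occur infinitely often.

Suppose that $h_t>\frac12B_t^{1+\delta}$ for all large $t$. Then $h_t\to\infty$. Consider a large $t$ for which steps $t-\bar k,\dots,t$ are typical. By (4),

$$\Gamma_t\ge h_t/8\ge B_t^{1+\delta}/16\ge B_t^\delta\,\Gamma_{t-\bar k}/C. \tag{7}$$

If $\rho=1$, then $k=0$ and $\theta>1$, so (4) shows that the step lengths are bounded. Lemma A.1(ii) gives $h_t\le Ch_{t-1}$. Typicality then gives $\Gamma_t\le C\Gamma_{t-1}$, which contradicts (7).

If $\rho<1$, apply Lemma A.1(i) between $x_{t-\bar k}$ and each of $x_{t-\bar k+1},\dots,x_t$. Typicality and (4) give

$$\Gamma_t^{1/m}\le C\,\Gamma_{t-\bar k}^{1/m}+C\max_{t-\bar k\le s<t}\Gamma_s\Gamma_{s-k}^{-\theta}.$$

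By (7), for large $t$ the first term on the right is at most half of the left side. Hence some $s\in[t-\bar k,t)$ explains $t$, with $w=\log\Gamma$ and a fixed constant $L$.

Let $n$ be as in Proposition 3.1(ii), and let $t_0$ be the last step of a late run of $n\bar k+1$ typical steps. Applying the preceding argument $n$ times produces a chain from $t_0$, so $\log\Gamma_{t_0}\le2PL$. Such runs occur arbitrarily late, which contradicts (7).

**Step 2: $h_t/B_t\to0$.**

Let $\mathcal T=\{t:h_t\le B_t^{1+\delta}\}$. For $t\in\mathcal T$ we have $B_t\ge1$ and

$$h_t^{-2}\min\{1,h_t/B_t\}^\gamma\ge\min\{h_t^{-2},B_t^{-2}\}\ge B_t^{-2-2\delta}.$$

Thus (5) gives $\sum_{t\in\mathcal T}V_tB_t^{-2-4\delta}<\infty$. The same series with $\|g_t\|^2$ in place of $V_t$ therefore converges. In particular, $\|g_t\|\le B_t^{1+2\delta}$ for all large $t\in\mathcal T$.

Fix a rational $\nu\in(0,1)$. If $t$ is large and $h_t\le\nu B_t$, then Lemma A.1(ii) with $H=\nu B_t$ gives

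$$h_{t+1}\le\nu B_t\exp\big(Ma\nu^{\rho-1}B_t^{\rho-\theta+2\delta}\big)\le2\nu B_t. \tag{8}$$

For $t\in\mathcal T_\nu:=\{t\in\mathcal T:h_t>\nu B_t\}$, the same lemma with $H=h_t$ gives

$$h_{t+1}\le h_t\exp(M\bar\eta_th_t^\rho Z_t)\le h_t\exp(MaB_t^{-\delta}Z_t). \tag{9}$$

Every large $t\in\mathcal T_\nu$ has $h_t\ge2$, and hence $V_t/h_t^2\ge\frac14$. So (5) gives $\sum_{t\in\mathcal T_\nu}B_t^{-\delta}<\infty$. Since $\mathbb E_tZ_t\le\sqrt K$, also $\sum_{t\in\mathcal T_\nu}B_t^{-\delta}Z_t<\infty$.

By Step 1, we can choose a time $\tau$, from which on (8) applies, such that

$$h_\tau\le\tfrac12B_\tau^{1+\delta},\qquad B_\tau^\delta\ge4,\qquad Ma\sum_{s\in\mathcal T_\nu,\ s\ge\tau}B_s^{-\delta}Z_s\le\log2.$$

We claim that for all $t\ge\tau$,

$$h_t\le\max\{h_\tau,2\nu B_t\}\exp\Big(Ma\sum_{s\in\mathcal T_\nu,\ \tau\le s<t}B_s^{-\delta}Z_s\Big).$$

This holds at $t=\tau$. If it holds at $t$, then $h_t\le2\max\{h_\tau,2\nu B_t\}\le B_t^{1+\delta}$. So $t\in\mathcal T$, and (8) or (9) proves the claim at $t+1$.

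Consequently $\limsup h_t/B_t\le4\nu$. Let $\nu\downarrow0$.

**Step 3: a summable descent inequality.**

Set $\sigma=0$ if $\epsilon>0$. If $\epsilon=0$, fix any rational $\sigma\in(0,\delta]$. Put $q_t=M\bar\eta_th_t^\rho$. When $h_t\le B_t$,

$$q_t^2\le CB_t^{-\beta_0}(h_t/B_t)^\gamma,\qquad\text{where }\beta_0=2\theta-\max\{\gamma,2\rho\}.$$

Hence Step 2 and (5) give $\sum_tB_t^{\beta_0-\beta}q_t^2Z_t^2<\infty$ for every $\beta>0$. There are two cases.

- If $\epsilon>0$, then $\beta_0>0$, so $q_tZ_t\to0$. Lemma A.1(ii) gives $h\le h_te^{q_tZ_t}$ on $[x_t,x_{t+1}]$.
- If $\epsilon=0$, then $\rho<\theta\le1$ and $\beta_0=0$, so $q_tZ_t=o(B_t^\beta)$ for every $\beta>0$. Lemma A.1(i) gives $h\le h_t(1+q_tZ_t)^m$ on $[x_t,x_{t+1}]$.

In both cases $h\le eB_t^\sigma h_t$ on this segment for all large $t$. Taylor's formula then gives, for all large $t$,

$$f(x_{t+1})\le f(x_t)+\Delta_t,\qquad\Delta_t:=-\eta_t\langle\nabla f(x_t),g_t\rangle+\tfrac e2MB_t^\sigma h_t^\rho\,\bar\eta_t^2\|g_t\|^2. \tag{10}$$

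Whether or not (10) holds at time $t$, Lemma A.1(iii) and Young's inequality give

$$f(x_t)-f^*+\Delta_t\ge0\qquad\text{whenever }B_t\ge1. \tag{11}$$

We next bound $\mathbb E_t\Delta_t$. Since $1-(1+v)^{-\alpha}\le\min\{1,v\}\le\sqrt v$ for $v\ge0$,

$$0\le\bar\eta_t-\eta_t\le\bar\eta_t(\|g_t\|/B_t)^{\gamma/2}. \tag{12}$$

Jensen's inequality and $V_t\le Kh_t^2$ now give
$$\mathbb E_t[(\bar\eta_t-\eta_t)\|g_t\|]\le C\bar\eta_t\sqrt{V_t}\,(h_t/B_t)^{\gamma/2}.$$
By unbiasedness and Young's inequality,

$$\mathbb E_t\Delta_t\le-\tfrac34\bar\eta_t\|\nabla f(x_t)\|^2+C\bar\eta_tV_t\big[(h_t/B_t)^\gamma+B_t^{\sigma-\theta}h_t^\rho\big].$$

Suppose $h_t\le\nu B_t$, which forces $B_t\ge1/\nu$. If $h_t\ge2$, then $V_t\le4K\|\nabla f(x_t)\|^2$ and the bracket is at most $\nu^\gamma+\nu^\delta$. If $h_t<2$, the bracket is at most $CB_t^{\sigma-\theta}$, because $\theta\le\gamma$. So for a small enough deterministic $\nu$, on $\{h_t\le\nu B_t\}$ we have

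$$\mathbb E_t\Delta_t\le-\tfrac12\bar\eta_t\|\nabla f(x_t)\|^2+CB_t^{\sigma-2\theta}V_t\mathbf 1\{h_t<2\}. \tag{13}$$

Fix an integer $t_1$. For $t\ge t_1$, let $G_t$ be the event that $h_s\le\nu B_s$ for $t_1\le s\le t$ and that (10) holds at all times $t_1\le s<t$. This event is known before $g_t$ is drawn. Define

$$Y_t=\mathbf 1_{G_t}B_t^{-2\sigma}(f(x_t)-f^*).$$

Then $Y_{t+1}\le\mathbf 1_{G_t}B_t^{-2\sigma}(f(x_t)-f^*+\Delta_t)$. On $G_{t+1}$ this follows from (10) and the monotonicity of $B_t$, and off $G_{t+1}$ it follows from (11). By (13),

$$\mathbb E_tY_{t+1}\le Y_t-\tfrac12\mathbf 1_{G_t}B_t^{-2\sigma}\bar\eta_t\|\nabla f(x_t)\|^2+CB_t^{-\sigma-2\theta}V_t\mathbf 1\{h_t<2\}.$$

The last term is summable by (6), since $\sigma+2\theta>\gamma$. So Lemma 2.4 applies. By Step 2 and (10), almost every outcome in $\Omega_\infty$ lies in $\bigcap_{t\ge t_1}G_t$ for some $t_1$. We conclude that

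$$\sum_tB_t^{-2\sigma}\bar\eta_t\|\nabla f(x_t)\|^2<\infty. \tag{14}$$

If $\epsilon>0$, we also conclude that $f(x_t)$ converges. Then $\sup_th_t<\infty$ by Lemma A.1(iii).

**Step 4: proof of (i).**

Put $\Sigma_t=\sum_{i\le t}\|\nabla f(x_i)\|^2$ and $\alpha'=\alpha+2\sigma/\gamma$. Kronecker's lemma and (14) give $\Sigma_t=o(S_t^{\alpha'})$.

Let $H_t=\sum_{i\le t}h_i^2\le2(t+\Sigma_t)$, and let $\beta>0$. We have $\mathbb E_t\|g_t\|^\gamma\le(1+K)h_t^2$ and $\sum_th_t^2/H_t^{1+\beta}<\infty$. Therefore $\sum_t\|g_t\|^\gamma/H_t^{1+\beta}<\infty$, and $S_t=O(H_t^{1+\beta})$. It follows that

$$\Sigma_t=o\big((t+\Sigma_t)^{\alpha'(1+\beta)}\big).$$

Choose $\sigma$ and $\beta$ so small that $\alpha'(1+\beta)<\min\{1,\frac12+\epsilon'\}$. Then $\Sigma_t=o(t)$, and hence $\Sigma_t=o(t^{1/2+\epsilon'})$.

If $\epsilon>0$ and $\|g_t\|\le Qh_t$, then $\sigma=0$ and $S_t=O(t)$. In that case $\Sigma_t=o(t^\alpha)$.

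**Step 5: proof of (ii).**

Here $\sigma=0$, $2\theta>\gamma$, and $H:=\sup_th_t<\infty$. By (6), $\sum\bar\eta_t^2V_t<\infty$. So the martingale series $\sum\bar\eta_t(g_t-\nabla f(x_t))$ converges.

Next, $\sum(\bar\eta_t-\eta_t)\|g_t\|<\infty$. Only $k=0$ needs proof, and there $\bar\eta_t=\eta_{t-1}$. The terms with $\|g_t\|\le1$ are bounded by a telescoping series. By (12), each other term is at most $aB_t^{-\theta-\gamma/2}\|g_t\|^2$, and these bounds have summable conditional means by (6). Therefore

$$x_{t+1}-x_t=-\bar\eta_t\nabla f(x_t)+e_t,\qquad\text{where }\textstyle\sum_te_t\text{ converges}.$$

We also have $\sum\bar\eta_t=\infty$. Otherwise $\sum\bar\eta_t\mathbb E_t\|g_t\|^\gamma$ would be finite, whereas $\sum\bar\eta_t\|g_t\|^\gamma\ge a\int_b^\infty s^{-\alpha}ds=\infty$. By (14), $\liminf\|\nabla f(x_t)\|=0$.

Fix $r>0$, and let $s(t)$ be the first time $s\ge t$ with $\|\nabla f(x_s)\|\le r$. Then

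$$\|x_{s(t)}-x_t\|\le\frac1r\sum_{i\ge t}\bar\eta_i\|\nabla f(x_i)\|^2+\sup_{u\ge t}\Big\|\sum_{i=t}^ue_i\Big\|\longrightarrow0.$$

By Lemma A.1(ii), $\log h$ is $M$-Lipschitz. So $|h_t-h_{s(t)}|\le HM\|x_{s(t)}-x_t\|\to0$. Hence $\limsup\|\nabla f(x_t)\|\le r$ for every $r>0$. ∎

*Proof of Theorem 3.3.* First let $\rho<1$, and take $f(x)=c|x|^{m+1}/(m+1)$ with exact gradients, so that $|g_t|=c|x_t|^m$. Take $c=1$ if $\rho\ne\theta$, and take $c$ large otherwise. For large $|x_1|$, Lemma A.3 gives $|g_{t+1}|\ge2|g_t|$ for all $t$. This proves the noiseless claims for $\rho<1$.

For the Gaussian claim, let $f(x)=|x|^{m+1}/(m+1)$ and $g_t=f'(x_t)+\zeta_t$. Take $R$ from Lemma A.3 with $c=\frac12$. The event

$$|g_1|\ge\max\{R,|x_1|^m\},\qquad|\zeta_t|\le2^{t-1}\ \text{ for all }t\ge2$$

has positive probability. On this event we show by induction that $|g_t|\ge\max\{\frac12|x_t|^m,2^{t-1}\}$. If this holds up to time $t$, the lemma gives $\frac12|x_{t+1}|^m\ge2^t\ge|\zeta_{t+1}|$. Hence $|g_{t+1}|\ge\frac12|x_{t+1}|^m\ge2^t$. In particular, $|x_t|\to\infty$.

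It remains to prove (i) for $\rho=1$. If $\rho^*<1$, the example with exponent $\rho^*$ works, since $h\ge1$. Otherwise $k=0$ and $\theta=1$, and we use a planar example.

Put $\ell=a2^{-1/\gamma}$ and $p_j=(j\ell,0)$ for $j\in\mathbb Z$. Let $\psi$ be a smooth function that equals $\pi$ near $0$ and vanishes on $[\ell/4,\infty)$. Let $\Phi$ rotate each point $x$ within distance $\ell/3$ of $p_j$ about $p_j$ by the angle $\psi(\|x-p_j\|)$, and let it fix all other points.

The map $\Phi$ is a diffeomorphism, its derivative is periodic in the first coordinate, and it is the identity outside a strip. So its first component $\Phi_1$ has bounded Hessian, and $\|\nabla\Phi_1\|$ is bounded above and away from zero.

Define $f=c\,e^{\omega\Phi_1}$, where $e^{\omega\ell}=2^{1/\gamma}$ and $(c\omega)^\gamma=b/2$. Then $f>0$ and $\|\nabla^2f\|\le Cf\le C'\|\nabla f\|$, so Assumption 2.1 holds with $\rho=1$. Moreover,

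$$\nabla f(p_t)=-(b2^{t-1})^{1/\gamma}(1,0).$$

Start from $x_1=p_1$. If $x_i=p_i$ for $i\le t$, then $S_t=b2^t$. Since $\alpha=1/\gamma$, the next step is $(\ell,0)$. Thus $x_t=p_t$ for all $t$, and $\|\nabla f(x_t)\|\to\infty$. ∎

### B.3 Proof of Section 3.3

*Proof of Theorem 3.5.* **Upper bound.** Consider step $s$, and put $q=M\eta_sh_s^\rho$.

If $q\le\frac12$, Lemma A.1(ii) gives $h\le2h_s$ on $[x_s,x_{s+1}]$. By convexity, the average Hessian $\bar H$ on this segment satisfies $0\preceq\eta_s\bar H\preceq I$. Since $g_{s+1}=(I-\eta_s\bar H)g_s$, the gradient norm does not increase.

If $q>\frac12$, then Lemma A.1(i), the bound $h_s\le2\Gamma_s$, and (4) give

$$h_{s+1}^{1/m}\le(1+q)h_s^{1/m}\le3M\eta_sh_s\le6b_0^{-\alpha}\kappa\,\Gamma_s\Gamma_{s-k}^{-\theta}.$$

Take $w=\log\Gamma$ and $L=\log(6b_0^{-\alpha}\kappa)$. If $\Gamma_t=1$, then $t-1$ explains $t$. Otherwise, let $s+1\le t$ be the first time at which $\|g_{s+1}\|=\Gamma_t$. Then $s\ge1$, and step $s$ increased the gradient norm. So the last display applies, and $s$ explains $t$. Proposition 3.1(i) gives $\Gamma_t\le e^{PL}$.

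**Lower bound.** Take $f(x)=|x|^{m+1}/(m+1)$, $M=m$, $x_1=1$ and $a=\kappa/m$. Define $W_t=m\sum_{j\le t-2}U_j$. Then $W_t=0$ for $t\le1$, and (3) gives

$$W_{t+1}=m(1+W_t-\theta W_{t-k})\qquad(t\ge1).$$

Also $W_{t+1}-W_t=mU_{t-1}>0$ for $1\le t\le N$.

Fix $t\le N$, and suppose that $|g_i|=\Theta(\kappa^{W_i})$ for $i\le t$ as $\kappa\to\infty$. Then $S_{t-k}=\Theta(\kappa^{\gamma W_{t-k}})$, so $\eta_t|g_t|=\Theta(\kappa^{W_{t+1}/m})$. This dominates $|x_t|=\Theta(\kappa^{W_t/m})$. Hence $|g_{t+1}|=\Theta(\kappa^{W_{t+1}})$.

If $N<\infty$, the induction reaches $W_{N+1}=P$. If $N=\infty$, it holds for every fixed $t$, and $W_t\uparrow P$. ∎

### B.4 Proof of Section 3.4

*Proof of Theorem 3.6.* Call step $s$ *long* if $\eta_s\|g_s\|^2>2$. If $\|x_s\|\ge R_0$, then
$$\|x_{s+1}\|^2\le\|x_s\|^2+\eta_s(\eta_s\|g_s\|^2-2).$$
If $\|x_s\|<R_0$, then $\|x_{s+1}\|\le R_0+ab^{-\alpha}Q(1+R_0)^m$. By induction,

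$$\|x_{t+1}\|^2\le C+\sum_{s\le t,\ s\text{ long}}\eta_s^2\|g_s\|^2.$$

Split $\{1,\dots,t\}$ into the intervals $I_j=\{s:2^jb\le S_{s-k}<2^{j+1}b\}$. A long step has $S_{s-k}^\alpha\le a\Gamma_t^2$. So at most $C(1+\log\Gamma_t)$ of these intervals contain a long step.

Put $E_t=\max_{0\le s\le t}\Gamma_s\Gamma_{s-k}^{-\theta}\ge1$. We claim that $\sum_{s\in I_j}\eta_s^2\|g_s\|^2\le CE_t^2$ for every $j$.

By (4), each of the last $k$ indices of $I_j$ contributes at most $CE_t^2$. If other indices remain, let $u$ be the largest of them. Then $u+k\in I_j$, so $S_u<2^{j+1}b$. Since $\gamma\le2$ and $2\alpha\ge1$, these indices contribute at most

$$a^2(2^jb)^{-2\alpha}\,\Gamma_u^{2-\gamma}S_u\le C\,\Gamma_u^{2-\gamma}S_u^{1-2\alpha}\le C\,\Gamma_u^{2-2\theta}\le CE_t^2.$$

This proves the claim. Hence, for all $t\ge0$,

$$1+\|x_{t+1}\|\le CE_t\sqrt{1+\log\Gamma_t}. \tag{15}$$

The right side is nondecreasing in $t$. The growth bound on $g_t$ therefore gives $\Gamma_{t+1}^{1/m}\le CE_t\sqrt{1+\log\Gamma_{t+1}}$.

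Choose $m'>m$ with $1-1/m'<\rho^*$. Absorbing the logarithm yields $\Gamma_{t+1}^{1/m'}\le CE_t$. So every positive integer is explained, with $w=\log\Gamma$, a constant $L$, and $m'$ in place of $m$. The other integers are explained trivially.

By Proposition 3.1(i), $\Gamma_t\le C$. Since $E_t\le\Gamma_t$, (15) bounds the iterates. ∎

*Proof of Corollary 3.7.* Let $\phi$ be the network output and $\partial\phi$ its backpropagated gradient. With the activation slopes frozen, $\phi$ is multilinear in the $D$ weight matrices. Hence

$$\langle\partial\phi,x\rangle=D\phi,\qquad|\phi|\le C\|x\|^D,\qquad\|\partial\phi\|\le C\|x\|^{D-1}.$$

These bounds give $\|g_t\|\le Q(1+\|x_t\|)^m$ with the stated $m$. Moreover, $(\phi-y)\phi\ge-y^2/4$ for the squared loss, and $-y\phi/(1+e^{y\phi})\ge-1$ for the logistic loss. So every minibatch satisfies $\langle g_t,x_t\rangle\ge\mu\|x_t\|^2-C$. Theorem 3.6 proves sufficiency.

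For necessity, take the linear network $\phi=x^{(1)}\cdots x^{(D)}$ with input $1$. For the squared loss use the label $0$. For the logistic loss use one batch containing both labels $\pm1$. At $x=(v,\dots,v)$, every coordinate of the gradient equals, respectively,

$$v^{2D-1}+\mu v\qquad\text{or}\qquad\tfrac12\tanh(v^D/2)\,v^{D-1}+\mu v.$$

So the diagonal is invariant. In each expression both summands have the sign of $v$. Using the first summand for $|v|\ge1$ and the second for $|v|\le1$, we get $\|g\|\ge c\|x\|^m$ on the diagonal for some $c>0$.

If $1-1/m\ge\rho^*$, Lemma A.3 gives divergence from every large diagonal point. This holds for all $a,b$ when $1-1/m\ne\theta$, and for large $a$ otherwise. For classical Type I we have $\rho^*=\frac34$, so the condition for boundedness is $m<4$. ∎
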